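\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[parfill]{parskip}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[breaklinks=true]{hyperref}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
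\numberwithin{equation}{section}

\title{The Optimal Sketch Size for Streaming Tensor Train Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Streaming algorithms compress a tensor into a tensor train (TT) from a small linear sketch of the data. In this work we determine how large this sketch has to be. For tensors of order $d$ and mode size $n$, an error within a factor $\alpha\in(1,\sqrt d\,]$ of the best TT approximation of rank $r$ takes $\Theta(dnr^2\log d/\log\alpha)$ linear measurements, under a mild condition on the size of the tensor. In particular, every sketch of size proportional to the number of TT parameters loses a power of $d$ in accuracy, and an overhead of $\log(d)/\varepsilon$ is necessary and sufficient for the factor $1+\varepsilon$. Our main result is a one-pass algorithm that attains the optimal size, up to an additive term independent of $n$, in time polynomial in all parameters. It enlarges the mode subspaces iteratively while reusing a single sketch. The sketch is taken of a lifted tensor, for which this iteration cannot stall at a poor approximation.
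\end{abstract}

\section{Introduction}

This work determines how much information has to be kept in order to compress a tensor $\cT\in\R^{n\times\cdots\times n}$ of order $d$ into the tensor train (TT) format~\cite{Ose} in one pass. Let $e_r(\cT)$ denote the Frobenius distance from $\cT$ to the tensors of TT rank at most $r$. Such tensors are described by at most
\[
 D:=dnr^2
\]
parameters. A \emph{linear sketch} of size $m$ is a random linear map from tensors to $\R^m$, drawn independently of $\cT$. Linearity allows one to update the sketch when $\cT$ changes and to add sketches computed on different machines. We say that a sketch \emph{achieves the factor $\alpha$} if an approximation $\tilde\cT$ can be assembled from it such that, for every fixed $\cT$,
\begin{equation}\label{eq:goal}
 \|\cT-\tilde\cT\|_F\le\alpha\, e_r(\cT)\qquad\text{with probability at least }2/3 .
\end{equation}
For matrices, the space needed for $\alpha=1+\varepsilon$ is of order $nr/\varepsilon$, up to terms independent of $n$~\cite{CW,BWZ}. For tensors, the main issue is the dependence on $d$.

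The streaming TT approximation (STTA) of Kressner, Vandereycken and Voorhaar~\cite{KVV} uses a sketch of size $O(D)$ when the oversampling ratio is constant; see~\cite{AlDaas} for a related rounding method and~\cite{BV,BGP} for extensions. The factor proved in~\cite{KVV} then grows exponentially with $d$, whereas the experiments reported there suggest growth like $\sqrt{d-1}$, the factor of the TT-SVD. Cazeaux, Dupuy and Figueroa Justiniano~\cite{CDF} prove quasi-optimality with a factor polynomial in $d$ for a randomized rounding method that revisits the data. One-pass methods for the CP and Tucker formats are given in~\cite{SWZ,Sun}.

The closest result on factors independent of $d$ is due to Mahankali, Woodruff and Zhang~\cite{MWZ}. They obtain the factor $1+\varepsilon$ in polynomial time with output rank $O(dr\log(d)/\varepsilon)$. Their algorithm can be run from a linear sketch. With the parameters stated there, which were not tuned for this purpose, the sketch has size of order $d^8nr^3/\varepsilon^5$ up to logarithms. These results leave open whether the loss of accuracy with $d$ is inherent in streaming, and what it costs to avoid it.

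We answer both questions. For $d\ge3$, $n\ge\max\{r,2\}$ and $1<\alpha\le\sqrt d$, the smallest size of a sketch that achieves the factor $\alpha$ is
\begin{equation}\label{eq:answer}
 \Theta(D\log_\alpha d)=\Theta\Big(dnr^2\,\frac{\log d}{\log\alpha}\Big),
\end{equation}
provided that $D\log_\alpha d\le(\alpha^2-1)n^d$ (Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper}). The constants are absolute. Thus no sketch of size $O(D)$, including that of STTA, can avoid losing a power of $d$, although this power can be made arbitrarily small. A constant factor takes size $\Theta(D\log d)$, and the factor $1+\varepsilon$ takes $\Theta(D\log(d)/\varepsilon)$.

Our main result (Theorem~\ref{thm:main}) is that the whole trade-off~\eqref{eq:answer} can be attained efficiently. With $\eta:=\min\{\alpha-1,1\}$, we construct a sketch of size
\begin{equation}\label{eq:size}
 O(D\log_\alpha d)+\poly(d,r,1/\eta)
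\end{equation}
that can be updated and assembled in time $\poly(d,n,r,1/\eta)$. No assumption is made on $\cT$. The output has rank $O(dr/\eta)$. The same guarantee holds with output rank $r$ if a final rounding problem, of size independent of $n$, is solved exactly.

The methods mentioned above estimate one range for each unfolding, and the errors of these estimates add up. We instead let all modes share one sketch. Given subspaces for all modes but one, we use this sketch to find directions missing from the remaining mode. Such an enrichment is in the spirit of alternating solvers like AMEn~\cite{DS}, and it faces two obstacles. First, it can stall, because it does not see components that are missing from several modes at once. We remove this obstacle by a linear lifting of $\cT$ (Proposition~\ref{prop:lift}), whose price is the factor $\log_\alpha d$. Second, a fresh sketch for each iteration would be too large. We show that one sketch can be reused, with the number of iterations affecting only the second term of~\eqref{eq:size} (Lemma~\ref{lem:reuse}).

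\subsection{Notation and preliminaries}

We identify tensors with vectors, write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm, and assume $d\ge3$ and $1<\alpha\le\sqrt d$ throughout. The letters $c,C$ denote positive absolute constants. The unfolding $\cT^{\le\mu}$ has the first $\mu$ modes as row indices, and $\cT_{(\mu)}$ has the $\mu$th mode as row index. We say that $\cT$ \emph{has rank $\rho$} if all $\cT^{\le\mu}$ have rank at most $\rho$. These tensors form a closed cone. For such a tensor, $\cT_{(\mu)}$ has rank at most $\rho^2$, and moving one mode to the last position gives a tensor of rank $\rho^3$. Applying matrices to individual modes does not increase ranks.

We identify a subspace $Q_\mu$ of the $\mu$th mode with an orthonormal basis of it. The orthogonal projector onto $Q_\mu$, acting on the $\mu$th mode, is denoted by $P_\mu$. For $\sigma\subseteq\{1,\dots,d\}$ we put $P_\sigma=\prod_{\mu\in\sigma}P_\mu$, and we use the same convention for other families of matrices. The product of all $P_\nu$ is $P$, and the product over $\nu\ne\mu$ is $P_{\ne\mu}$.

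The set $\Sigma_\rho$ of tensors of rank $\rho$ and norm one has, for $0<t\le1$, a $t$-net of cardinality at most
\begin{equation}\label{eq:net}
 (6d/t)^{dn\rho^2};
\end{equation}
compare~\cite{RSS}. Indeed, in a left-orthogonal representation the left unfolding of each core lies in the unit ball of the spectral norm. Replacing the cores one at a time by points of a $t/(2d)$-net of this ball moves the tensor by at most $t/2$. Moving the resulting net into $\Sigma_\rho$ at most doubles this distance.

Running times refer to exact real arithmetic with Gaussian sampling and SVDs. As in~\cite{KVV}, the random matrices are regarded as shared and do not count towards the size of the sketch.

\section{Randomized low-rank approximations}\label{sec:tools}

We first collect some tools whose sketches have size independent of $n$. Their polynomial dependence on the other parameters is not optimized.

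A \emph{TT DRM} (dimension reduction matrix) of width $s$ is an interface matrix $Y$ of a TT with all ranks equal to $s$ and independent $\mathrm N(0,1/s)$ entries in its cores~\cite{AlDaas,KVV}. Thus $Y^\top$ absorbs one mode at a time, each time by an independent Gaussian matrix with $s$ rows. Estimates of the following type are known~\cite{Ahle,MS,CDF}.

\begin{lemma}\label{lem:drm}
Let $Y$ be a TT DRM of width $s\ge2d$ on at most $d$ modes. For fixed matrices $A,B$ we have $\E\|Y^\top A\|^2=\|A\|^2$ and
\begin{equation}\label{eq:amm}
 \E\|A^\top(YY^\top-I)B\|^2\le\frac{4d}{s}\|A\|^2\|B\|^2 .
\end{equation}
Let $V$ have at most $q$ orthonormal columns, let $0<\gamma,\delta<1$, and let $s\ge40dq^2/(\gamma^2\delta)$. With probability at least $1-\delta$, the matrix $Y^\top V$ has full column rank and
\[
 \|Y^\top A\|\le2\|A\|,\qquad \|(Y^\top V)^\dagger\|_2\le2,\qquad \|(Y^\top V)^\dagger Y^\top A-V^\top A\|\le\gamma\|(I-VV^\top)A\| .
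\]
\end{lemma}
\begin{proof}
One Gaussian step $G$ satisfies $\E\|GM\|^2=\|M\|^2$ and $\E\|GM\|^4\le(1+2/s)\|M\|^4$. Hence $\|Y^\top A\|^2$ has mean $\|A\|^2$ and variance at most $(4d/s)\|A\|^4$. Polarization gives~\eqref{eq:amm} for unit vectors, and summing over pairs of columns gives the general case. Put $A_\perp=(I-VV^\top)A$. By the inequalities of Markov and Chebyshev, with probability at least $1-\delta$ we have $\|Y^\top A\|\le2\|A\|$, $\|V^\top YY^\top V-I\|\le1/2$ and $\|V^\top YY^\top A_\perp\|\le\gamma\|A_\perp\|/2$. It remains to note that $(Y^\top V)^\dagger Y^\top A-V^\top A=(V^\top YY^\top V)^{-1}V^\top YY^\top A_\perp$.
\end{proof}

\paragraph{Approximation within given subspaces.}
For a tensor $\cA$, consider the two-sided sketches
\begin{equation}\label{eq:omega}
 \Omega_\mu=Y_\mu^\top\cA^{\le\mu}X_\mu,\qquad\mu=1,\dots,d,
\end{equation}
as in STTA. Here $X_d=1$, and the other $X_\mu$ and all $Y_\mu$ are independent TT DRMs of widths $s$ and $s'$, respectively. Given subspaces $Q_1,\dots,Q_d$, the routine \texttt{restrict} sets $U_0=1$ and computes
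\[
 V_\mu=U_{\mu-1}\otimes Q_\mu,\qquad C_\mu=(Y_\mu^\top V_\mu)^\dagger\Omega_\mu,\qquad U_\mu=V_\mu\orth(C_\mu)\quad(\mu<d).
\]
It returns the TT $\cB=V_dC_d$ of rank $s$ and the matrix $U=U_{d-1}$. By construction $\cB=P\cB$, and $U$ has at most $s$ orthonormal columns, all in $Q_1\otimes\cdots\otimes Q_{d-1}$. All products are contractions of TTs and take polynomial time. Without the $Q_\mu$, this sweep is essentially the one in~\cite{MWZ}.

\begin{proposition}\label{prop:restrict}
Let $\rho,q\ge1$ and $0<\gamma,\delta<1$. There are widths $s=\poly(d,\rho,1/\gamma,1/\delta)$, independent of $q$, and $s'=\poly(s,q)$ with the following property. Fix $\cA$ and subspaces $Q_\mu$ of dimension at most $q$. Let $e$ be the distance from $\cA$ to the tensors $\cW=P\cW$ of rank $\rho$. With probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] $\|\cA-\cB\|\le3e$;
\item[(b)] $|\ip{\cA-\cB}{\cW}|\le\gamma e\|\cW\|$ for all $\cW=P\cW$ of rank $\rho$;
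\item[(c)] $|\ip{\cA-(UU^\top\otimes I)\cA}{\cW}|\le\gamma e\|\cW\|$ for all $\cW=P_{\ne d}\cW$ of rank $\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
The projectors $\sU_\mu=U_\mu U_\mu^\top\otimes I$ and $\sV_\mu=V_\mu V_\mu^\top\otimes I=\sU_{\mu-1}P_\mu$ satisfy $I=\sU_0\succeq\sV_1\succeq\sU_1\succeq\dots\succeq\sV_d$. Put $f=\|(I-\sV_d)\cA\|$ and $\gamma_0=\gamma/(40d\sqrt\rho)$.

Fix $\mu<d$, condition on $V_\mu$, and let $M=V_\mu^\top\cA^{\le\mu}$. This matrix is within distance $e$ of a matrix of rank $\rho$. Let $K$ contain its leading $\rho+\lceil\gamma_0^{-2}\rceil$ right singular vectors, or all of them if there are fewer. Then $M(I-KK^\top)$ has Frobenius norm at most $e$ and spectral norm at most $\gamma_0e$. We apply Lemma~\ref{lem:drm} twice to $X_\mu$ and once to $Y_\mu$, each time with failure probability $\delta/(3d)$. This determines $s$ and $s'$, and gives $\|(K^\top X_\mu)^\dagger\|_2\le2$ and
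\[
 \|MX_\mu(K^\top X_\mu)^\dagger-MK\|\le\gamma_0e,\qquad
 \|C_\mu-MX_\mu\|\le\gamma_0\|(I-V_\mu V_\mu^\top)\cA^{\le\mu}X_\mu\|\le2\gamma_0f .
\]
Consequently
\[
 \big\|((\sV_\mu-\sU_\mu)\cA)^{\le\mu}\big\|_2\le\|M-C_\mu(K^\top X_\mu)^\dagger K^\top\|_2\le4\gamma_0(e+f).
\]
For $\mu=d$, Lemma~\ref{lem:drm} gives $\|\cB-\sV_d\cA\|\le\gamma_0f$.

Let $\cW=P_{\ne d}\cW$ have rank $\rho$. Then $(I-\sU_{d-1})\cW=\sum_{\mu<d}(\sV_\mu-\sU_\mu)\cW$. The summands are orthogonal, and the $\mu$th unfolding of the $\mu$th summand has rank at most $\rho$. Hence
\begin{equation}\label{eq:weak}
 |\ip{\cA}{(I-\sU_{d-1})\cW}|\le\tfrac{\gamma}{10}(e+f)\|(I-\sU_{d-1})\cW\| .
\end{equation}
If $\cW=P\cW$, we may replace $\sU_{d-1}$ by $\sV_d$ here. For a tensor $\cW$ that attains the distance $e$, this yields
\[
 f^2=\ip{(I-\sV_d)\cA}{\cA-\cW}+\ip{\cA}{(I-\sV_d)\cW}\le fe+(e+f)^2/10 ,
\]
so that $f\le2e$. All three claims now follow from~\eqref{eq:weak} and $\|\cB-\sV_d\cA\|\le2\gamma_0e$.
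\end{proof}

\paragraph{Rounding.}
We also need a deterministic version of the rank--accuracy trade-off in~\cite[Theorem~1]{MWZ}. The TT-SVD $\tilde\cB$ of $\cB$ with rank $\ell\ge r$ satisfies
\begin{equation}\label{eq:ttsvd}
 \|\cB-\tilde\cB\|^2\le\Big(1+\frac{dr}{\ell+1-r}\Big)e_r(\cB)^2 .
\end{equation}
To see this, recall that $\cB-\tilde\cB=\sum_{\mu<d}\Pi_\mu\cB$ with mutually orthogonal projectors $\Pi_\mu$ acting on the first $\mu$ modes. The matrix $(\Pi_\mu\cB)^{\le\mu}$ has squared spectral norm at most $\sigma_{\ell+1}(\cB^{\le\mu})^2\le e_r(\cB)^2/(\ell+1-r)$. If $\cW$ is a best rank-$r$ approximation of $\cB$, this matrix is within distance $\|\Pi_\mu(\cB-\cW)\|$ of a matrix of rank $r$. Thus $\|\Pi_\mu\cB\|^2\le\|\Pi_\mu(\cB-\cW)\|^2+r\,e_r(\cB)^2/(\ell+1-r)$, and we sum over $\mu$.

\section{Streaming TT approximation with optimal sketch size}\label{sec:alg}

We now describe the algorithm. Recall that $\eta=\min\{\alpha-1,1\}$, and set
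\[
 (\beta,\Lambda)=\begin{cases}(0,\ 1+\log d),&\alpha\le2,\\ (1/\log_\alpha d,\ 1+\log_\alpha d),&\alpha>2,\end{cases}
 \qquad \omega_j=(d/j)^\beta\quad(1\le j\le d).
\]
In both cases,
\begin{equation}\label{eq:weights}
 (1+\eta)d^\beta\le\alpha^2,\qquad \Lambda/\eta\le2\log_\alpha d,\qquad \sum_{i=j}^d\frac{\omega_i}{i}\le\Lambda\omega_j ,
\end{equation}
where the last bound follows by comparison with an integral. The remaining parameters are
\begin{gather*}
 p=r^2,\qquad\theta=\frac{\sqrt\eta}{200},\qquad\gamma=\frac{\theta^2}{4\sqrt{d\Lambda}},\qquad k=\Big\lceil\frac{1600d^3p^2}{\gamma^2}\Big\rceil,\qquad J=\lceil\gamma^{-2}\rceil(\lceil\log_2d\rceil+8),\\
 \ell=r+\lceil dr/\theta^2\rceil,\qquad\rho=(dr)^3+\ell,\qquad\delta=\frac1{100(dJ+1)} .
\end{gather*}
Proposition~\ref{prop:restrict} provides the width $s$. We then put $q=k+2p+1+J^2s$, which determines $s'$. The integers $k,J,\ell,\rho,s,q,s'$ are all bounded by $\poly(d,r,1/\eta)$. Finally, let
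\begin{equation}\label{eq:m}
 m=\lceil2600\,dp\Lambda(n+q)/\theta^2\rceil .
\end{equation}

\paragraph{Lifting:}
Let $G_1,\dots,G_d\in\R^{k\times n}$ have independent $\mathrm N(0,1/k)$ entries. We enlarge each mode space to $\R^k\oplus\R^n$. A tensor on the enlarged modes consists of $2^d$ blocks, indexed by the set $\sigma$ of modes that lie in $\R^n$. The \emph{lifted tensor} $\cZ=L\cT$ has the blocks
\begin{equation}\label{eq:lift}
 (L\cT)_\sigma=\sqrt{a_\sigma}\,G_{\sigma^c}\cT,\qquad a_\emptyset=0,\qquad a_\sigma=\frac{\omega_j}{j\binom dj}\quad\text{for }|\sigma|=j\ge1 .
\end{equation}
It contains a copy of $\cT$ for every choice of modes to be left uncompressed. A component of $\cT$ that is missing from many of the current subspaces becomes visible in those copies in which all but one of the offending modes are compressed. For $\beta=0$, the $a_\sigma$ are the weights of the Shapley value~\cite{Sha}, and their sum is the $d$th harmonic number.

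For $Q_\mu\subseteq\R^n$ we write $\hat Q_\mu=\R^k\oplus Q_\mu$, with projector $\hat P_\mu$. Every subspace that contains $\hat Q_\mu$ is again of this form.

\paragraph{Sketching and assembling:}
The two phases are given in Algorithms~\ref{alg:sketch} and~\ref{alg:assemble}. All random matrices are independent. The $X'_\mu$ are TT DRMs of width $4000d^2p^2$, and the $\Gamma_\mu$ are Gaussian with $2p+1$ columns. In this section, $S$ has $m$ rows and independent $\mathrm N(0,1/m)$ entries. It will be replaced by a structured matrix in Section~\ref{sec:structured}.

\begin{algorithm}[ht]
\caption{\texttt{sketch}}\label{alg:sketch}
\begin{algorithmic}[1]
\REQUIRE Tensor $\cT$. The lifted tensor $\cZ=L\cT$ is not formed explicitly.
\STATE $\Psi_\mu\leftarrow\cT_{(\mu)}X'_\mu\Gamma_\mu$ for $1\le\mu\le d$
\STATE $z\leftarrow S\cZ$
\STATE $\Omega^{t,\mu}\leftarrow$ sketches~\eqref{eq:omega} of $\cZ$ with mode $\mu$ moved to the last position, for $1\le t\le J$ and $1\le\mu\le d$
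\STATE $\Omega^0\leftarrow$ sketches~\eqref{eq:omega} of $\cT$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{assemble}}\label{alg:assemble}
\begin{algorithmic}[1]
\REQUIRE Output of Algorithm~\ref{alg:sketch}.
\STATE $Q^1_\mu\leftarrow\range(\Psi_\mu)$ for all $\mu$; start with empty orthonormal lists $(y_i)_i$ and $(u_{\mu,j})_j$
\FOR{$t=1$ to $J$}
\STATE $(\cB^{t,\mu},U^t_\mu)\leftarrow\texttt{restrict}(\Omega^{t,\mu},\hat Q^t)$ for all $\mu$; \ $\cB^t\leftarrow\cB^{t,d}$
\STATE Extend $(u_{\mu,j})_j$ by the columns of $U_\mu^t$ and $(y_i)_i$ by $z-S\cB^t$, using Gram--Schmidt and skipping dependent vectors
\STATE For all $\mu$, obtain $\hat Q^{t+1}_\mu$ from $\hat Q_\mu^t$ by appending, for each pair $(i,j)$ not used before, the vector
\[
 (I-\hat P^t_\mu)\big((S^\top y_i)_{(\mu)}u_{\mu,j}+\zeta\big),\qquad\text{with a fresh }\zeta\sim\mathrm N(0,I/m)
\]
\ENDFOR
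\STATE $(\cB,U)\leftarrow\texttt{restrict}(\Omega^0,Q^{J+1})$
\STATE $\tilde\cT\leftarrow$ TT-SVD of $\cB$ with rank $\ell$, computed in the bases $Q^{J+1}_\mu$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sketch} is linear in $\cT$. Its output has at most $dn(2p+1)+m+(dJ+1)dss'$ entries, which is of the size~\eqref{eq:size} by~\eqref{eq:weights} and~\eqref{eq:m}. In Algorithm~\ref{alg:assemble} there are at most $J$ vectors $y_i$ and at most $Js$ vectors $u_{\mu,j}$ for each mode. Hence $\dim\hat Q^t_\mu\le q$ throughout. The added noise $\zeta$ is needed for a change of measure in the analysis.

\subsection{Error analysis}

Let $\cT_*$ be a best rank-$r$ approximation of $\cT$, and put $\cE=\cT-\cT_*$ and $\bar e=d^{\beta/2}\|\cE\|$. The tensor $L\cT_*$ has rank $dr$. Indeed, grouping the rows of its $\mu$th unfolding by the value of $|\sigma\cap\{1,\dots,\mu\}|$ gives at most $d$ blocks, each of the form $A\,\cT_*^{\le\mu}B$.

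For subspaces $Q=(Q_1,\dots,Q_d)$, define
\[
 \Delta_\mu=(I-\hat P_\mu)\hat P_{\ne\mu},\qquad\Delta=\sum_{\mu=1}^d\Delta_\mu,\qquad
 \phi(Q)=10\sqrt\Lambda\,\bar e+\|(I-\hat P)L\cT_*\| .
\]
The $\Delta_\mu$ are mutually orthogonal projectors. Their sum extracts the part of a tensor that is missing from exactly one mode, which is the part that one enrichment step can see. The quantity $\phi(Q)$ does not increase when the subspaces grow. The next result shows that, after lifting, control of this visible part gives control of the entire error.

\begin{proposition}\label{prop:lift}
With probability at least $0.97$ over $G_1,\dots,G_d$, the following holds for all $Q$ simultaneously.
\begin{enumerate}
\item[(a)] $\|\cZ-\hat PL\cT_*\|\le\phi(Q)\le\sqrt\Lambda\,\big(10\bar e+2d^{\beta/2}\|(I-P)\cT_*\|\big)$.
\item[(b)] If $\ip{\cZ}{\Delta L\cT_*}\le\xi\|\Delta L\cT_*\|$ for some $\xi\ge0$, then
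\[
 \phi(Q)\le\sqrt\Lambda\,(15\bar e+6\xi)\qquad\text{and}\qquad\|\cT-P\cT_*\|^2\le\bar e^2+16(\xi+\gamma\bar e)^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $F_\mu$ be an orthonormal basis of the range of $(\cT_*)_{(\mu)}$. It has at most $p$ columns. We claim that each of the following three events has probability at least $0.99$:
\begin{gather}
 \|L\cE\|\le10\sqrt\Lambda\,\bar e,\label{eq:G1}\\
 \|F_\sigma^\top G_\sigma^\top G_\sigma F_\sigma-I\|_2\le\gamma\quad\text{for all }\sigma,\label{eq:G2}\\
 \sum_\sigma a_\sigma\|F_{\sigma^c}^\top(G_{\sigma^c}^\top G_{\sigma^c}-I)\cE\|^2\le\gamma^2\bar e^2 .\label{eq:G3}
\end{gather}
The first follows from Markov's inequality, since $\sum_\sigma a_\sigma=\sum_j\omega_j/j\le\Lambda d^\beta$. For the second, \eqref{eq:amm} for a single mode gives $\|F_\mu^\top G_\mu^\top G_\mu F_\mu-I\|_2\le\gamma/(2d)$ for all $\mu$ with probability at least $0.99$, and we take Kronecker products. For the third, write $F_\mu^\top G_\mu^\top G_\mu=F_\mu^\top+H_\mu$. The $H_\mu$ are independent and centered, and $\E\|H_\mu A\|^2\le(4p/k)\|A\|^2$ by~\eqref{eq:amm}. Expanding the product over $\mu\in\sigma^c$ gives uncorrelated terms. Each squared norm in~\eqref{eq:G3} therefore has mean at most $((1+4p/k)^d-1)\|\cE\|^2\le(8dp/k)\|\cE\|^2$, and Markov's inequality applies because $\Lambda\le d$. None of the three events involves $Q$, and we assume them from now on.

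On the block $\sigma$, the projector $\Delta$ acts as the orthogonal projector $N_\sigma=\sum_{\mu\in\sigma}(P_{\sigma\setminus\{\mu\}}-P_\sigma)$. Let $\bar P_j$ be the average of $P_\sigma$ over all $|\sigma|=j$. Counting gives $\sum_{|\sigma|=j}N_\sigma=j\binom dj(\bar P_{j-1}-\bar P_j)$, and hence
\[
 M:=\sum_\sigma a_\sigma N_\sigma=\sum_{j=1}^d\omega_j(\bar P_{j-1}-\bar P_j).
\]
The differences $\bar P_{j-1}-\bar P_j$ are positive semidefinite and sum to $I-P$. Together with~\eqref{eq:weights}, this gives the two key relations
\begin{equation}\label{eq:M}
 I-P\preceq M\preceq d^\beta(I-P),\qquad
 \sum_\sigma a_\sigma(I-P_\sigma)=\sum_{j=1}^d\Big(\sum_{i\ge j}\frac{\omega_i}i\Big)(\bar P_{j-1}-\bar P_j)\preceq\Lambda M .
\end{equation}
Put $x=\ip{\cT_*}{M\cT_*}^{1/2}$. The operators $N_\sigma$ and $P_\sigma$ act only on the modes in $\sigma$. In each mode $\mu\notin\sigma$, the tensors $N_\sigma\cT_*$ and $(I-P_\sigma)\cT_*$ therefore still lie in the range of $F_\mu$. By~\eqref{eq:G2}, \eqref{eq:G3}, \eqref{eq:M} and the Cauchy--Schwarz inequality,
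\begin{equation}\label{eq:three}
 \|(I-\hat P)L\cT_*\|^2\le2\Lambda x^2,\qquad
 \big|\|\Delta L\cT_*\|^2-x^2\big|\le\gamma x^2,\qquad
 |\ip{L\cE}{\Delta L\cT_*}-\ip{\cE}{M\cT_*}|\le\gamma\bar e x .
\end{equation}
Part (a) follows from~\eqref{eq:G1}, the first of these bounds, and $x\le d^{\beta/2}\|(I-P)\cT_*\|$.

Under the hypothesis of (b), the other two bounds give
\begin{equation}\label{eq:stat}
 x^2+\ip{\cE}{M\cT_*}=\ip{\cT}{M\cT_*}\le(2\xi+\gamma\bar e+\gamma x)\,x .
\end{equation}
Since $|\ip{\cE}{M\cT_*}|\le\bar ex$ and $\gamma\le1/2$, we obtain $x\le3\bar e+4\xi$. With~\eqref{eq:three}, this proves the bound on $\phi(Q)$. Substituting back into~\eqref{eq:stat} gives $\ip{\cT}{M\cT_*}\le4(\xi+\gamma\bar e)x$, so that
\[
 \ip{\cT}{M\cT}-\ip{\cE}{M\cE}=2\ip{\cT}{M\cT_*}-x^2\le16(\xi+\gamma\bar e)^2 .
\]
By~\eqref{eq:M}, we conclude that
\[
 \|\cT-P\cT_*\|^2=\|(I-P)\cT\|^2+\|P\cE\|^2\le d^\beta\|(I-P)\cE\|^2+\|P\cE\|^2+16(\xi+\gamma\bar e)^2 ,
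\]
and the first two terms on the right sum to at most $\bar e^2$.
\end{proof}

We next analyze one enrichment step. The difficulty is that $\cB^t$ and $U_\mu^t$ depend on $S$. A union bound over their possible values would cost a factor $\poly(d,r,1/\eta)$ in the leading term. We use Gaussian conditioning instead, as in the analysis of approximate message passing~\cite{BM}, together with the observation that the algorithm never reads the same noise twice.

\begin{lemma}\label{lem:reuse}
Let $\tau^2=72(n+q)/m$. With probability at least $0.99$, for all $t$ and $\mu$,
\[
 \|(I-\hat P_\mu^{t+1})\cZ_{(\mu)}U_\mu^t\|_2\le\tau\|\cZ-\cB^t\| .
\]
\end{lemma}
\begin{proof}
We condition on all random quantities other than $S$ and the vectors $\zeta$. Then $\cB^t$ and $U^t_\mu$ are functions of the vectors appended before round $t$.

\emph{Step 1: orthogonality.} If the pair $(i,j)$ is used for mode $\mu$ in round $t$, the algorithm reads the component of $S^\top y_i$ in the subspace
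\begin{equation}\label{eq:query}
 (\hat Q^t_\mu)^\perp\otimes u_{\mu,j},
\end{equation}
where the first factor is placed in mode $\mu$. For fixed $i$, these subspaces are mutually orthogonal. For equal modes this holds because the $u_{\mu,j}$ are orthogonal. If $u_{\nu,j'}$ with $\nu\ne\mu$ is used in a round $t'\le t$, then its $\mu$th mode lies in $\hat Q^{t'}_\mu\subseteq\hat Q_\mu^t$, which again gives orthogonality.

When an isotropic Gaussian vector is read on adaptively chosen, mutually orthogonal subspaces, each reading is, conditionally on the past, an isotropic Gaussian on its subspace. Without changing the law of the run, we may therefore take $\zeta=(g'_i)_{(\mu)}u_{\mu,j}/\sqrt m$ with independent standard Gaussian tensors $g_i'$. The appended vectors then depend on $S$ only through $h_i=S^\top y_i+g'_i/\sqrt m$.

\emph{Step 2: the law of $h_i$.} Let $v_1,v_2,\dots$ be obtained by Gram--Schmidt from the residuals $\cZ-\cB^t$. Condition on $Sv_j$, $S^\top y_j$ and $g_j'$ for all $j<i$. This determines $v_i$. It leaves the block of $S$ that maps $\{v_j:j<i\}^\perp$ to $\{y_j:j<i\}^\perp$ Gaussian, with independent $\mathrm N(0,1/m)$ entries. This block maps $v_i$ to $\chi_iy_i$, where $m\chi_i^2$ is chi-squared with $m-i+1$ degrees of freedom. In particular, a new $y_i$ appears almost surely exactly when a new $v_i$ does.

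We have $y_i^\top Sv_j=0$ for $j<i$ and $y_i^\top Sv_i=\chi_i$. Given $Sv_i$ as well, the component of $S^\top y_i$ orthogonal to $v_1,\dots,v_i$ is an isotropic Gaussian with variance $1/m$. Hence
\begin{equation}\label{eq:h}
 h_i=\chi_iv_i+g_i/\sqrt m,\qquad g_i\sim\mathrm N\Big(0,\ 2I-\sum_{j\le i}v_jv_j^\top\Big)\quad\text{given $\chi_i$ and }(\chi_j,g_j)_{j<i}.
\end{equation}
Through~\eqref{eq:h}, the subspaces produced by the algorithm are functions of $(\chi_i,g_i)_{i\le J}$. For indices that are never reached we draw $\chi_i$ as above and $g_i\sim\mathrm N(0,2I)$ independently.

\emph{Step 3: change of measure.} Consider the reference law under which the $\chi_i$ are as before and the $g_i$ are independent $\mathrm N(0,2I)$ tensors. The conditional density of $g_i$ in~\eqref{eq:h} is at most $2^{i/2}$ times the reference density. The true probability of any event is thus at most $e^{J^2/2}$ times its reference probability.

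Let $\Xi_\mu$ have one column for each pair $(i,j)$, namely $(I-\hat P^t_\mu)(g_i)_{(\mu)}u_{\mu,j}+\hat P_\mu^tg''$. Here $t$ is the round in which the pair is used, and $g''\sim\mathrm N(0,2I)$ is drawn afresh. We pad $\Xi_\mu$ with independent $\mathrm N(0,2I)$ columns to size $(n+k)\times J^2s$. Under the reference law, Step~1 shows that $\Xi_\mu$ has independent $\mathrm N(0,2)$ entries. The standard tail bound for Gaussian matrices gives $\|\Xi_\mu\|_2\le\sqrt2(\sqrt{n+k}+J\sqrt s+w)$ except with reference probability $e^{-w^2/2}$. Take $w^2=J^2+2\log(200d)\le2q$. With true probability at least $0.995$, we then have $\|\Xi_\mu\|_2^2\le18(n+q)$ for all $\mu$. By Chebyshev's inequality, $\chi_i\ge1/2$ for all $i$ with probability at least $1-8J/m\ge0.995$.

\emph{Step 4: conclusion.} Let $\Pi=I-\hat P_\mu^{t+1}$. For every pair $(i,j)$ available in round $t$ we have $\Pi(h_i)_{(\mu)}u_{\mu,j}=0$. Therefore $\Pi(v_i)_{(\mu)}u_{\mu,j}$ is the corresponding column of $\Pi\,\Xi_\mu$, multiplied by $-1/(\chi_i\sqrt m)$. Write $\cZ-\cB^t=\sum_ic_iv_i$, and let $u=\sum_jb_ju_{\mu,j}$ be a unit vector in the range of $U^t_\mu$. Since $\Pi\,\cB^t_{(\mu)}=0$,
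\[
 \|\Pi\cZ_{(\mu)}u\|\le\frac{\|\Xi_\mu\|_2}{\sqrt m}\Big(\sum_{i,j}\frac{c_i^2b_j^2}{\chi_i^2}\Big)^{1/2}\le\tau\|\cZ-\cB^t\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:error}
For every tensor $\cT$, the output of Algorithm~\ref{alg:assemble} satisfies $\|\cT-\tilde\cT\|\le\alpha\,e_r(\cT)$ with probability at least $0.93$. The same holds if the TT-SVD in the last line is replaced by a best rank-$r$ approximation.
\end{theorem}
\begin{proof}
We assume the events of Proposition~\ref{prop:lift} and Lemma~\ref{lem:reuse}. Each call of \texttt{restrict} uses DRMs that are independent of its input subspaces. We may thus also assume the conclusions of Proposition~\ref{prop:restrict} for all $dJ+1$ calls. These assumptions fail with probability at most $0.05$. Write $\phi_t=\phi(Q^t)$.

\emph{Initial subspaces.} For a Gaussian matrix $\Gamma$ with $2p+1$ columns, the mean squared error of projecting a matrix $A$ onto $\range(A\Gamma)$ is at most twice the squared error of its best rank-$p$ approximation~\cite[Theorem~10.5 and its proof]{HMT}. Taking $A=\cT_{(\mu)}X_\mu'$ gives $\E\|(I-P^1_\mu)\cT_{(\mu)}X'_\mu\|^2\le2\|\cE\|^2$, and hence $\E\|(I-P_\mu^1)(\cT_*)_{(\mu)}X_\mu'\|^2\le6\|\cE\|^2$. By Lemma~\ref{lem:drm}, with probability at least $0.99$ no $X'_\mu$ shrinks a vector in the row space of $(\cT_*)_{(\mu)}$ by more than a factor two. With probability at least $0.98$ we therefore have
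\[
 \|(I-P^1)\cT_*\|^2\le\sum_\mu\|(I-P^1_\mu)\cT_*\|^2\le2400\,d\|\cE\|^2 .
\]
Proposition~\ref{prop:lift}(a) then gives $\phi_1\le110\sqrt{d\Lambda}\,\bar e$.

\emph{One round.} The tensor $\hat P^tL\cT_*$ has rank $\rho$ in each of the mode orders used. In the calls of round $t$, the distance $e$ of Proposition~\ref{prop:restrict} is thus at most $\phi_t$. In particular, $\|\cZ-\cB^t\|\le3\phi_t$. Let $\Delta_\mu$ and $\Delta$ belong to $Q^{t+1}$, and put
\[
 \cW_\mu=\Delta_\mu L\cT_*,\qquad\cW'_\mu=\hat P^t_{\ne\mu}\cW_\mu,\qquad\delta_{\mu,t}=\|(\hat P^{t+1}_{\ne\mu}-\hat P^t_{\ne\mu})\cZ\| .
\]
Then $\ip{\cZ}{\cW_\mu}\le\ip{\cZ}{\cW_\mu'}+\delta_{\mu,t}\|\cW_\mu\|$. The columns of $(\cW'_\mu)_{(\mu)}$ lie in $0\oplus(I-P_\mu^{t+1})\range(F_\mu)$, which has dimension at most $p$. Proposition~\ref{prop:restrict}(c) applies to $\cW_\mu'$ and, together with Lemma~\ref{lem:reuse}, gives
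\[
 \ip{\cZ}{\cW'_\mu}\le\big\langle(I-\hat P^{t+1}_\mu)\cZ_{(\mu)}U^t_\mu,\ (\cW_\mu')_{(\mu)}U_\mu^t\big\rangle+\gamma\phi_t\|\cW_\mu\|\le(3\tau\sqrt p+\gamma)\phi_t\|\cW_\mu\| .
\]
The $\cW_\mu$ are orthogonal and sum to $\Delta L\cT_*$. Hence $Q^{t+1}$ satisfies the hypothesis of Proposition~\ref{prop:lift}(b) with
\[
 \xi_t=\sqrt d\,(3\tau\sqrt p+\gamma)\phi_t+\Big(\sum_\mu\delta_{\mu,t}^2\Big)^{1/2}.
\]

\emph{Convergence.} Divide the rounds into epochs of length $\lceil\gamma^{-2}\rceil$, and let an epoch start in round $t_0$. The subspaces are nested, so $\sum_{t\ge t_0}\delta_{\mu,t}^2\le\|(I-\hat P^{t_0})\cZ\|^2\le\phi_{t_0}^2$ for each $\mu$. Some round $t$ of the epoch therefore has $\sum_\mu\delta^2_{\mu,t}\le\gamma^2d\,\phi_{t_0}^2$. For this round, the choices of $m$ and $\gamma$ give
\[
 \xi_t\le(3\tau\sqrt{dp}+2\gamma\sqrt d)\,\phi_{t_0}\le\theta\phi_{t_0}/\sqrt\Lambda .
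\]
By Proposition~\ref{prop:lift}(b) and monotonicity, $\phi$ is at most $15\sqrt\Lambda\,\bar e+\phi_{t_0}/2$ at the end of the epoch. After $\lceil\log_2d\rceil+7$ epochs it is at most $31\sqrt\Lambda\,\bar e$. The last epoch thus contains a round with $\xi_t\le31\theta\bar e$. The tensor $\cW=P^{t+1}\cT_*$ has rank $r$, satisfies $\cW=P^{J+1}\cW$, and has error $f=\|\cT-\cW\|$ with
\[
 f^2\le\big(1+16(32\theta)^2\big)\bar e^2\le(1+\eta/2)\,\bar e^2 .
\]

\emph{Rounding.} In the last call of \texttt{restrict} we have $e\le f$, and so $\|\cB-\cW\|\le4f$. For either choice of rounding, $\|\cB-\tilde\cT\|^2\le(1+\theta^2)\|\cB-\cW\|^2$; for the TT-SVD this is~\eqref{eq:ttsvd}. Thus $\|\cW-\tilde\cT\|\le10f$. The tensor $\cW-\tilde\cT$ has rank $r+\ell\le\rho$ and is fixed by $P^{J+1}$. Proposition~\ref{prop:restrict}(b) gives
\[
 \|\cT-\tilde\cT\|^2-f^2=\|\cB-\tilde\cT\|^2-\|\cB-\cW\|^2+2\ip{\cT-\cB}{\cW-\tilde\cT}\le(16\theta^2+20\gamma)f^2 .
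\]
Hence $\|\cT-\tilde\cT\|^2\le(1+\eta)d^\beta\|\cE\|^2\le\alpha^2e_r(\cT)^2$ by~\eqref{eq:weights}.
\end{proof}

\begin{remark}
The proof does not use the optimality of $\cT_*$. It applies to any fixed tensor of rank $r$ whose unfoldings $(\cT_*)_{(\mu)}$ have rank at most $p$, and the leading term of the sketch size is then $O(dnp\log_\alpha d)$. For example, $p=r$ suffices to compete with a tensor of CP rank $r$.
\end{remark}

\section{Sketching structured tensors in polynomial time}\label{sec:structured}

Suppose that $\cT$ arrives as a sum of tensors in TT format. This includes updates of single entries and CP tensors. If an update has rank $r'$, its lift is a TT of rank $dr'$, whose cores are obtained by carrying the counter $|\sigma\cap\{1,\dots,\mu\}|$ along the train. Moving a mode and contracting with a TT DRM also take polynomial time. The only operation of exponential cost is thus the multiplication with $S$.

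Algorithm~\ref{alg:assemble} accesses $S$ only through $S\cZ$ and polynomially many products with TTs of rank at most $Js$. Indeed, the entries of $(S^\top y_i)_{(\mu)}u_{\mu,j}$ are the numbers $y_i^\top S(\mathbf e_a\otimes u_{\mu,j})$, where $\mathbf e_a$ runs through the coordinate vectors of mode $\mu$. The next result shows that such a procedure cannot distinguish $S$ from a structured matrix.

\begin{proposition}\label{prop:pseudo}
Fix a tensor $\cZ$ with mode size $\hat n$. Consider a procedure that accesses $S$ through at most $N$ products: first $S\cZ$, and then products with adaptively chosen tensors of rank $\rho'$. Let $\Phi$ be a TT DRM of sufficiently large width $R=\poly(d,\hat n,m,N,\rho')$, and let $\Gamma\in\R^{m\times R}$ have independent $\mathrm N(0,1/m)$ entries. Replacing $S$ by $\Gamma\Phi^\top$ changes the law of the output by at most $0.02$ in total variation.
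\end{proposition}
\begin{proof}
Put $\kappa=1/(200mN)$. Let $\mathcal K$ be the set of tensors $\lambda\cZ+\cW$ of norm one, with $\lambda\in\R$ and $\cW$ of rank $N\rho'$. It contains every unit vector in the span of the queries. We first show that, with probability at least $0.99$,
\begin{equation}\label{eq:rip}
 \big|\|\Phi^\top\cX\|^2-1\big|\le\kappa\qquad\text{for all }\cX\in\mathcal K .
\end{equation}
Let $\cZ'$ be the residual of a best rank-$N\rho'$ approximation of $\cZ$. Each element of $\mathcal K$ has the form $\lambda\cZ'+\cW'$, where $\|\lambda\cZ'\|\le1$, $\|\cW'\|\le2$, and $\cW'$ has rank $2N\rho'$. By~\eqref{eq:net}, $\mathcal K$ has a net of resolution $\kappa/(800\hat n^d)$ whose cardinality has polynomially bounded logarithm. For a fixed tensor, Bernstein's inequality shows that each of the $d$ Gaussian steps of $\Phi^\top$ preserves the squared norm up to a factor $1\pm\kappa/(8d)$, except with probability $2\exp(-cR\kappa^2/d^2)$. For polynomially large $R$, the distortion on the net is thus at most $\kappa/4$ with probability at least $0.995$. With probability at least $0.995$ we also have $\|\Phi\|^2\le200\hat n^d$. Together these imply~\eqref{eq:rip}.

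Fix such a $\Phi$ and the internal randomness of the procedure. By linearity, we may assume that the queries are orthonormal. Let the columns of $A$ be the answers multiplied by $\sqrt m$. The queries are determined by $A$. Let $K=K(A)$ be the Gram matrix of their images under $\Phi^\top$, so that $\|K-I\|_2\le\kappa$. Multiplying the conditional densities of the successive answers shows that the density of $A$ under $\Gamma\Phi^\top$, divided by its density under $S$, is
\[
 \det(K)^{-m/2}\exp\Big(-\tfrac12\operatorname{tr}\big(A(K^{-1}-I)A^\top\big)\Big)\ge1-\kappa mN/2-\kappa\|A\|^2 .
\]
Under $S$ we have $\E\|A\|^2\le mN$. The total variation distance is thus at most $2\kappa mN=0.01$.
\end{proof}

We apply this conditionally on all other random matrices. In combination with Theorem~\ref{thm:error}, it gives our main result.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $1<\alpha\le\sqrt d$ and $\eta=\min\{\alpha-1,1\}$. There is a linear sketch of size
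\[
 O\Big(dnr^2\,\frac{\log d}{\log\alpha}\Big)+\poly(d,r,1/\eta)
\]
from which one can assemble, in time $\poly(d,n,r,1/\eta)$, a TT $\tilde\cT$ of rank $O(dr/\eta)$ such that, for every tensor $\cT$,
\[
 \|\cT-\tilde\cT\|\le\alpha\,e_r(\cT)\qquad\text{with probability at least }0.9 .
\]
Adding a TT of rank $r'$ to the sketch takes time $\poly(d,n,r,r',1/\eta)$. The same bound holds with output rank $r$, at the cost of computing a best rank-$r$ approximation of one TT whose ranks and mode sizes are $\poly(d,r,1/\eta)$.
\end{theorem}

\section{Optimality of the sketch size}\label{sec:lower}

We now show that the leading term of Theorem~\ref{thm:main} cannot be improved, whatever the running time and the rank of the output. The proof follows the Gaussian channel argument of Price and Woodruff~\cite{PW} for sparse recovery. The factor $\log d$ comes from the metric entropy of rank-one tensors, as it does in the statistical threshold for tensor PCA~\cite{RM}.

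\begin{theorem}\label{thm:lower}
Let $d\ge3$, $n\ge\max\{r,2\}$ and $1<\alpha\le\sqrt d$. Every linear sketch that achieves the factor $\alpha$ has size
\[
 m\ge c\,\min\{D\log_\alpha d,\ (\alpha^2-1)n^d\}.
\]
\end{theorem}
\begin{proof}
Let $b=\lfloor d/3\rfloor$ and $N=nr^2$. Consider the tensors $w_1\otimes\cdots\otimes w_b$, where each $w_i$ is a unit tensor in $\R^r\otimes\R^n\otimes\R^r$, embedded in three consecutive modes. Any remaining modes carry a fixed unit vector. These tensors have rank $r$. For $w$ uniform on the unit sphere of $\R^N$ and a fixed unit vector $v$,
\[
 \E\ip wv^{2bN}=\prod_{i=0}^{bN-1}\Big(1-\frac{N-1}{N+2i}\Big)\le(1+2b)^{-(N-1)/2}.
\]
By Markov's inequality, a product of independent uniform $w_i$ has inner product at least $0.98$ with a fixed product with probability at most $0.98^{-2bN}(1+2b)^{-bN/4}\le(1+2b)^{-bN/8}$. A maximal $1/5$-separated set $\mathcal N$ of such products therefore satisfies
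\[
 \log|\mathcal N|\ge\tfrac18bN\log(1+2b)\ge\tfrac1{80}D\log d .
\]

Put $\varepsilon=\alpha^2-1$. Clearly $m\ge1$, and we may assume $m\le\varepsilon n^d$. Let $\lambda=250\sqrt\varepsilon$ and
\[
 \cT=\lambda O\cW+\cE .
\]
Here $\cW$ is uniform on $\mathcal N$, the operator $O$ applies an independent Haar orthogonal matrix to each mode, and $\cE\sim\mathrm N(0,I/n^d)$. Then $e_r(\cT)\le\|\cE\|$. By averaging, we can fix the sketching matrix $S$ and the assembling map so that $\|\cT-\tilde\cT\|\le\alpha\|\cE\|$ with probability at least $2/3$ over $\cT$. We may assume that the rows of $S$ are orthonormal.

The tensor $\cX=\lambda O\cW-\tilde\cT$ is independent of $\cE_\perp=(I-S^\top S)\cE$. By Markov's inequality, with probability at least $0.9$,
\[
 \|\cE\|^2\le30,\qquad\|S\cE\|^2\le30\varepsilon,\qquad\ip{\cX}{\cE_\perp}^2\le30\varepsilon\|\cX\|^2 .
\]
On this event, $\|\cX+\cE\|^2\le(1+\varepsilon)\|\cE\|^2$ implies $\|\cX\|^2\le30\varepsilon+4\sqrt{30\varepsilon}\,\|\cX\|$, and hence $\|\cX\|\le24\sqrt\varepsilon<\lambda/10$. Thus $\cW$ can be identified from $S\cT$ and $O$ with probability at least $1/2$.

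On the other hand, $O\cW$ has second moment matrix $I/n^d$, so $S\cT$ is the output of $m$ Gaussian channels with average signal-to-noise ratio $\lambda^2$. Fano's inequality, the capacity formula and Jensen's inequality give
\[
 \tfrac12\log|\mathcal N|-\log2\le I(\cW;S\cT\mid O)\le\tfrac m2\log(1+\lambda^2)\le250^2\,m\log\alpha .
\]
This proves the claim if $\log|\mathcal N|\ge4\log2$. Otherwise $d$ and $n$, and hence $\varepsilon n^d$, are bounded by absolute constants, and the claim follows from $m\ge1$.
\end{proof}

For $K\ge1$ and sufficiently large $n$, it follows that a sketch of size $KD$ cannot achieve a factor below $d^{c/K}$. This covers STTA with any constant oversampling ratio, any choice of DRMs and any way of assembling.

If running time is ignored, the additive term in Theorem~\ref{thm:main} is not needed. This follows from standard tools and completes the proof of~\eqref{eq:answer}.

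\begin{proposition}\label{prop:upper}
A Gaussian sketch of size $m=\lceil CD\log_\alpha d\rceil$ achieves the factor $\alpha$, with an output of rank $2r$.
\end{proposition}
\begin{proof}
Let $S$ have independent $\mathrm N(0,1/m)$ entries, and let $\cT_*$ and $\cE$ be as in Section~\ref{sec:alg}. For a bounded set $\mathcal K$ and a standard Gaussian tensor $g$, the matrix deviation inequality~\cite[Theorem~9.1.1]{Ver} states that
\begin{equation}\label{eq:dev}
 \E\sup_{\cX\in\mathcal K}\big|\|S\cX\|-\|\cX\|\big|\le Cm^{-1/2}\,\E\sup_{\cX\in\mathcal K}|\ip g\cX| .
\end{equation}
For $\mathcal K=\Sigma_{4r}$, the last expectation is $O(\sqrt{D\log d})$ by~\eqref{eq:net} and Dudley's inequality.

Suppose first that $\alpha\le400$, and put $\delta=\sqrt\eta/38$. Apply~\eqref{eq:dev} to $\Sigma_{3r}$ and, if $\cE\ne0$, to its translates by $\pm\cE/\|\cE\|$. By polarization, with probability at least $0.9$ we have $\|\cT\|\le2\|S\cT\|$ and, for all $\cX$ of rank $3r$,
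\[
 \|S\cX\|^2\ge(1-\delta)\|\cX\|^2,\qquad|\ip{S\cE}{S\cX}-\ip\cE\cX|\le\delta\|\cE\|\|\cX\| .
\]
Let $\mathcal F$ be the compact set of rank-$r$ tensors of norm at most $2\|S\cT\|$. It contains $\cT_*$. We use Audibert's star estimator~\cite{Aud}: first minimize $\|S(\cT-\cW)\|$ over $\cW\in\mathcal F$, and then over all segments that join the minimizer to a point of $\mathcal F$. By~\cite[Lemma~1]{LRS}, the result $\tilde\cT$ satisfies
\[
 \|S(\cT-\cW)\|^2-\|S(\cT-\tilde\cT)\|^2\ge\tfrac1{18}\|S(\tilde\cT-\cW)\|^2\qquad\text{for all }\cW\in\mathcal F .
\]
For $\cW=\cT_*$ and $\cX=\tilde\cT-\cT_*$ this reads $2\ip{S\cE}{S\cX}\ge\frac{19}{18}\|S\cX\|^2$. Hence
\[
 \|\cT-\tilde\cT\|^2-\|\cE\|^2=\|\cX\|^2-2\ip\cE\cX\le2\delta\|\cE\|\|\cX\|-\tfrac1{36}\|\cX\|^2\le\eta\|\cE\|^2 .
\]

Now let $\alpha>400$. With probability at least $0.9$ we have $\|S\cE\|\le2\|\cE\|$ and, by~\eqref{eq:dev}, $\|S\cX\|\le C_1d$ on $\Sigma_{4r}$. By~\eqref{eq:net}, $\Sigma_{2r}$ has a $5/(C_1d\alpha)$-net with at most $d^{C_2D}$ points. A fixed unit tensor satisfies $\|S\cX\|\le10/\alpha$ with probability at most $(20/\alpha)^m\le\alpha^{-m/2}$. For large $C$, with probability at least $0.9$ this happens at no point of the net. Then $\|S\cX\|\ge5/\alpha$ on $\Sigma_{2r}$. A minimizer $\tilde\cT$ of $\|S(\cT-\cW)\|$ over all $\cW$ of rank $r$ satisfies $\|S(\tilde\cT-\cT_*)\|\le4\|\cE\|$, and therefore $\|\cT-\tilde\cT\|\le(1+4\alpha/5)\|\cE\|\le\alpha\|\cE\|$.
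\end{proof}

\section{Conclusions}

We have shown that one-pass TT approximation within a factor $\alpha$ takes $\Theta(dnr^2\log d/\log\alpha)$ linear measurements. A loss of accuracy polynomial in the order is therefore inherent in sketches of size $O(dnr^2)$, and a logarithmic increase in size removes it. The optimal leading term can be attained in polynomial time by lifting the tensor and enriching the mode subspaces from a single reused sketch.

The algorithm is not intended as a practical replacement for STTA. Its additive term and its running time are polynomials of high degree, and its working memory and random matrices are larger than the sketch. Its sketch size is optimal once $n$ exceeds a polynomial in $d$, $r$ and $1/\eta$. Whether the optimal size can also be attained in polynomial time for small mode sizes remains open.

\end{document}
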